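\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\blk}{blkdiag}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Co}{Co}
\newcommand{\us}{u_{\mathrm{sat}}}

\title{A Short Proof of Input-to-State Stability for Adaptive Event-Triggered MPC with Near-Optimal Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhong, Lu, Zhang and Bao state that their event-triggered model predictive controller for delayed linear parameter-varying systems is input-to-state stable (ISS) whenever its linear matrix inequalities (LMIs) are feasible. This paper shows that the statement is false if an arbitrary minimizer may be installed at each event, and gives a short proof once the update is specified as follows: move from the previous solution toward the new one, and stop an arbitrarily small fixed amount short of its cost. Under this rule, feasibility of the original single-delay LMIs at one instant implies exponential ISS of the convex-hull closed-loop model named in the original theorem, for every delay length and every bounded disturbance. The proof uses one of the four LMIs and needs no invariant set, recursive feasibility or external ISS theorem. The estimate also holds for the saturated plant if a factor omitted from the printed invariance LMI is restored and the disturbance bound $d$ is reduced to $d/\sqrt{\tau}$, where $\tau$ is the delay. Counterexamples show that neither of these two conditions can be dropped.
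\end{abstract}

\noindent\textbf{\textit{Keywords:}} Model predictive control; event-triggered control; input-to-state stability; state delay; actuator saturation

\section{Introduction}

Robust model predictive control (MPC) for linear parameter-varying (LPV) systems is often based on the method of Kothare, Balakrishnan and Morari~\cite{kothare}. A feedback gain and a quadratic Lyapunov function are recomputed online by minimizing a cost bound $\gamma$ subject to linear matrix inequalities (LMIs). An event-triggered mechanism (ETM) makes these computations less frequent. Mechanisms with an internal variable, which is added to the Lyapunov function in the analysis, were developed in~\cite{girard,hu16} and combined with MPC in~\cite{shi}.

Zhong, Lu, Zhang and Bao~\cite{zhong} designed such an event-triggered MPC (ETMPC) for LPV systems with delay, saturation and disturbances. Their Theorem~1 asserts that feasibility of the online problem implies mean-square input-to-state stability (ISS) of a convex-hull model of the closed loop. Their argument, the only one we know, derives a cost bound, a saturation condition and an invariant set, deduces recursive feasibility, and then invokes an ISS lemma. It has three gaps: 1) a decrease proved for a fixed Lyapunov function is applied across updates that replace the function, and its eigenvalue bounds are treated as constants; 2) a decrease in the current state is used as a decrease in the whole delayed state; 3) the invariance argument omits the intermediate delayed states.

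The first gap is the essential one, since lowering $\gamma$ need not lower the Lyapunov function. Remedies are known in other settings. Suboptimal MPC imposes a decrease explicitly~\cite{scokaert}, and the dual-mode scheme of~\cite{xie} freezes the gain once $\gamma$ falls below a threshold. We instead interpolate between successive LMI solutions, so that the cost bound keeps following the optimum. Interpolation of LMI solutions is familiar from offline MPC~\cite{wan}, and the treatment of changing quadratic forms through summable growth factors is familiar from variable metric methods~\cite{combettes}. Our observation is that, for a suitable step length, the decreases of $\gamma$ themselves bound these factors. The contributions are as follows.
\begin{itemize}
\item We prove the ISS conclusion of~\cite[Theorem~1]{zhong} from its original hypothesis and LMIs, with an exponential estimate, for updates that stop any fixed $\eta>0$ short of the newly computed cost. The proof consists of one Schur complement, one rescaling and a geometric series.
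\item We show that some update rule is indispensable: exact minimizers can sustain a periodic orbit without any disturbance. The theorem therefore cannot be proved for the algorithm exactly as printed in~\cite{zhong}.
\item We transfer the estimate from the model to the saturated plant. This uses the invariance LMI as derived, rather than as printed, in~\cite{zhong}, and disturbances of norm at most $d/\sqrt\tau$. If either condition is dropped, the LMIs can be feasible although no controller keeps the state bounded.
\end{itemize}

Section~\ref{sec:pre} recalls the setting, Section~\ref{sec:main} gives the algorithm and the proof, and Section~\ref{sec:ex} contains the counterexamples.

\textit{Notation:} We write $\|\cdot\|$ for the Euclidean and induced norms, and $\|x\|_P^2=x^\top Px$. Symmetric matrices are compared in the semidefinite order, $\ast$ marks a transposed block, and $\Co$ is the convex hull. We abbreviate $\langle W,Y\rangle=W+W^\top-Y$.

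\section{Preliminaries and Problem Formulations}\label{sec:pre}

This section restates the plant, the triggering mechanism and the online problem of~\cite{zhong}. That problem is defined there for a single delay, so we work with one delay $\tau\ge1$ of arbitrary length.

\subsection{LPV dynamics with delay and saturation}

The plant is
\begin{equation}\label{plant}
x_{k+1}=A(k)x_k+\tilde A(k)x_{k-\tau}+B(k)\sigma(u_k)+D\omega_k,\qquad \|\omega_k\|\le d,
\end{equation}
where $d>0$, the map $\sigma$ clips each coordinate to $[-\us,\us]$, and
\[
[A(k),\tilde A(k),B(k)]\in\mathcal D=\Co\{[A^v,\tilde A^v,B^v]:v=1,\dots,L\}.
\]
A \emph{design} is a tuple $X=(\gamma,W,W_\tau,Y_1,\dots,Y_5)$ with $\gamma>0$ and $Y_1,Y_2,Y_3>0$. It determines
\[
P=\gamma Y_1^{-1},\quad S=\gamma Y_2^{-1},\quad \Phi=\gamma Y_3^{-1},\quad F=Y_4W^{-1},\quad H=Y_5W^{-1};
\]
the LMIs below force $W$ to be invertible. Let $E$ range over the diagonal matrices with entries in $\{0,1\}$, and put
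\[
\mathcal M(X)=\Co\{EF+(I-E)H\}.
\]
The design in force at time $k$, after any update at that time, is $X_k$. Its associated quantities carry the index $k$.

\subsection{Adaptive event-triggered mechanism}

Fix $\mu,\theta\in(0,1)$ and $\varepsilon\ge1/\mu$. Let $\hat x_k$ be the state at the latest event not after $k$, and set $e_k=\hat x_k-x_k$ and $u_k=F_k\hat x_k$. Time $0$ is an event, and $k\ge1$ is an event exactly when
\begin{equation}\label{trigger}
\varepsilon\bigl(\|\hat x_{k-1}-x_k\|_{\Phi_{k-1}}^2-\theta\|x_k\|_{\Phi_{k-1}}^2\bigr)>\beta_k.
\end{equation}
The design changes only at events, and the internal variable obeys
\begin{equation}\label{beta}
\beta_{k+1}=\mu\beta_k+\theta\|x_k\|_{\Phi_k}^2-\|e_k\|_{\Phi_k}^2,\qquad \beta_0\ge0.
\end{equation}
At an event $e_k=0$, and at other times $\beta_{k+1}\ge(\mu-1/\varepsilon)\beta_k$. Hence $\beta_k\ge0$ for all $k$.

The closed loop named in~\cite[Theorem~1]{zhong} is the convex-hull model~\cite[(16)]{zhong},
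\begin{equation}\label{model}
x_{k+1}=A(k)x_k+\tilde A(k)x_{k-\tau}+B(k)M_k(x_k+e_k)+D\omega_k,\qquad M_k\in\mathcal M(X_k).
\end{equation}
Write $z_k=(x_k,\dots,x_{k-\tau})$, $\xi_k=(z_k,\beta_k)$ and $r_k=\|z_k\|^2+\beta_k$.

\begin{definition}[{\cite[Definition~1]{zhong}}]\label{def:iss}
The closed loop is \emph{mean-square ISS} if, for some $\psi_1\in\mathcal{KL}$ and $\psi_2\in\mathcal K$,
\[
\|z_k\|^2\le\psi_1(r_0,k)+\psi_2\bigl(\sup\nolimits_j\|\omega_j\|^2\bigr),\qquad k\ge0.
\]
\end{definition}
Despite its name, this property is deterministic.

\subsection{MPC formulation}

Fix matrices $Q,R>0$ and scalars $\varphi>0$ and $0<\delta<1-\mu$. Define
\begin{equation}\label{V}
V_X(\xi_k)=\|x_k\|_P^2+\sum_{j=1}^{\tau}\|x_{k-j}\|_S^2+\beta_k.
\end{equation}
For each $v$ and $E$, put $N=EY_4+(I-E)Y_5$ and
\[
G_1=\begin{bmatrix}
A^vW+B^vN&\tilde A^vW_\tau&B^vN&\gamma D\\
W&0&0&0\\
Q^{1/2}W&0&0&0\\
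R^{1/2}N&0&R^{1/2}N&0\\
\theta^{1/2}W&0&0&0
\end{bmatrix},\quad
G_2=\begin{bmatrix}
A^vW+B^vN&\tilde A^vW_\tau&B^vN&D\\
W&0&0&0\\
\theta^{1/2}W&0&0&0
\end{bmatrix}.
\]
The constraints, imposed for all $v$, all $E$ and all rows $\nu_i^\top$ of $Y_5$, are
\begin{gather}
\begin{bmatrix}
\blk\{\langle W,Y_1\rangle,\langle W_\tau,Y_2\rangle,\langle W,Y_3\rangle,\varphi\gamma I\}&\ast\\
G_1&\blk\{Y_1,Y_2,\gamma I,\gamma I,Y_3\}
\end{bmatrix}\ge0,\label{L1}\\
V_X(\xi_k)/\gamma\le1,\label{L2}\\
\begin{bmatrix}\us^2&\nu_i^\top\\ \ast&\langle W,Y_1\rangle\end{bmatrix}\ge0,\label{L3}\\
\begin{bmatrix}
\blk\{\lambda\langle W,Y_1\rangle,\lambda\langle W_\tau,Y_2\rangle,\langle W,Y_3\rangle,\delta d^{-2}I\}&\ast\\
G_2&\blk\{Y_1,Y_2,Y_3\}
\end{bmatrix}\ge0.\label{L4}
\end{gather}
Constraint~\eqref{L2} is the Schur complement of an LMI in $X$, and it is the only one involving the state. The online problem is
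\begin{equation}\label{opt}
\text{minimize }\gamma\text{ over designs }X\text{ subject to \eqref{L1}--\eqref{L4}}.
\end{equation}
With $\lambda=1$, these are (25), (26), (41), (47) and (52) of~\cite{zhong} as printed. The derivation in~\cite[(51)]{zhong} gives $\lambda=1-\delta$. We allow both values.

\subsection{Problem formulations}

We separate two questions that are treated together in~\cite{zhong}.
\begin{enumerate}
\item Which designs should be installed so that feasibility of~\eqref{opt} at a single instant, taken as time $0$, makes the model~\eqref{model} ISS?
\item When does the saturated plant~\eqref{plant} follow that model?
\end{enumerate}
Sections~\ref{sec:diss} and~\ref{sec:alg} answer the first question. Section~\ref{sec:inv} is needed only for the second.

\section{Adaptive ETMPC Design and Stability}\label{sec:main}

We first read the LMIs as scalar inequalities. We then describe an invariant set, specify the update and prove the theorem.

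\subsection{Dissipation inequalities}\label{sec:diss}

The following lemma is the standard slack-variable argument of~\cite{oliveira}.

\begin{lemma}\label{lem:diss}
Let $X$ satisfy~\eqref{L1}, and let $[A,\tilde A,B]\in\mathcal D$ and $M\in\mathcal M(X)$. For arbitrary $x,y,e,\omega$, put $x^+=Ax+\tilde Ay+BM(x+e)+D\omega$ and $J=\|x^+\|_P^2+\|x\|_S^2+\theta\|x\|_\Phi^2-\|e\|_\Phi^2$. Then
\begin{equation}\label{D1}
J+\|x\|_Q^2+\|M(x+e)\|_R^2\le\|x\|_P^2+\|y\|_S^2+\varphi\|\omega\|^2.
\end{equation}
If $X$ also satisfies~\eqref{L4}, then
\begin{equation}\label{D2}
J\le\lambda\bigl(\|x\|_P^2+\|y\|_S^2\bigr)+\delta\gamma d^{-2}\|\omega\|^2.
\end{equation}
Conversely, for a design with $W=Y_1=Y_3$ and $W_\tau=Y_2$, the inequalities \eqref{D1} and~\eqref{D2} imply \eqref{L1} and~\eqref{L4}.
\end{lemma}

\begin{proof}
The diagonal blocks of~\eqref{L1} give $W+W^\top>0$ and $W_\tau+W_\tau^\top>0$, so $W$ and $W_\tau$ are invertible. For $Y>0$, expanding $(W-Y)^\top Y^{-1}(W-Y)\ge0$ gives
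\begin{equation}\label{slack}
\langle W,Y\rangle\le W^\top Y^{-1}W,\quad\text{with equality if }W=Y.
\end{equation}
At a vertex $(v,E)$, the vector $\zeta=(W^{-1}x,W_\tau^{-1}y,W^{-1}e,\omega/\gamma)$ satisfies
\[
G_1\zeta=\bigl(x^+,\;x,\;Q^{1/2}x,\;R^{1/2}M(x+e),\;\theta^{1/2}x\bigr).
\]
Evaluate the Schur complement of the lower right block of~\eqref{L1} at $\zeta$, apply~\eqref{slack}, and multiply by $\gamma$. The result is~\eqref{D1}. The same calculation for~\eqref{L4}, with $\omega$ as the last entry of $\zeta$, gives~\eqref{D2}. The left sides are separately convex in $[A,\tilde A,B]$ and in $M$, so both inequalities extend to the convex hulls. When equality holds in~\eqref{slack}, the calculation is reversible.
\end{proof}

Taking $y=e=0$ and $\omega=0$ in~\eqref{D1} gives
\begin{equation}\label{PQ}
P\ge S+\theta\Phi+Q.
\end{equation}
Along \eqref{beta}--\eqref{model}, take $(x,y,e,\omega)=(x_k,x_{k-\tau},e_k,\omega_k)$ in~\eqref{D1}. The sum in~\eqref{V} telescopes, and if $X_k$ satisfies~\eqref{L1} we obtain
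\begin{equation}\label{step}
V_{X_k}(\xi_{k+1})\le V_{X_k}(\xi_k)-\|x_k\|_Q^2-(1-\mu)\beta_k+\varphi\|\omega_k\|^2.
\end{equation}

\subsection{Invariant set}\label{sec:inv}

For $\tau\ge2$, the function $V_X$ cannot contract at every step, as~\cite[(44)]{zhong} requires. Indeed, if $x_{k-1}$ is the only nonzero entry of $\xi_k$, and $e_k$ and $\omega_k$ vanish, then $V_X(\xi_{k+1})=V_X(\xi_k)$. We therefore discount the past, as is usual for delay systems~\cite{fridman}. Put $\rho=(1-\delta)^{1/\tau}$ and
\[
U_X(\xi_k)=\|x_k\|_P^2+\sum_{j=1}^{\tau}\rho^{j-1}\|x_{k-j}\|_S^2+\beta_k.
\]
Then $U_X\le V_X$, with equality when $\tau=1$. Like~\eqref{L2}, the condition $U_X(\xi_k)\le\gamma$ is equivalent to an LMI in $X$.

\begin{lemma}\label{lem:inv}
Let $X$ satisfy \eqref{L1}, \eqref{L3} and~\eqref{L4} with $\lambda=1-\delta$.
\begin{enumerate}
\item[(i)] If $\|\hat x\|_P^2\le\gamma$, then $\sigma(F\hat x)=M\hat x$ for some $M\in\mathcal M(X)$.
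\item[(ii)] In a step of \eqref{beta}--\eqref{model} with $X_k=X$ and $\|\omega_k\|^2\le d^2/\tau$, the bound $U_X(\xi_k)\le\gamma$ implies $U_X(\xi_{k+1})\le\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) This is the argument of~\cite{hulin}. By \eqref{L3} and~\eqref{slack},
\[
|(H\hat x)_i|^2=|\nu_i^\top W^{-1}\hat x|^2\le\us^2\,\hat x^\top Y_1^{-1}\hat x\le\us^2.
\]
Thus $\sigma(F\hat x)_i$ lies between $(F\hat x)_i$ and $(H\hat x)_i$. Hence $\sigma(F\hat x)=(\Lambda F+(I-\Lambda)H)\hat x$ for a diagonal $\Lambda$ with entries in $[0,1]$, and $\Lambda$ is a convex combination of the matrices $E$.

(ii) We have $\rho^\tau=\lambda$, $\mu<\lambda\le\rho$ and $\delta=1-\rho^\tau\le\tau(1-\rho)$. So \eqref{beta} and~\eqref{D2} give
\begin{align*}
U_X(\xi_{k+1})-\rho U_X(\xi_k)
&=J-\rho\|x_k\|_P^2-\lambda\|x_{k-\tau}\|_S^2+(\mu-\rho)\beta_k\\
&\le\delta\gamma/\tau\le(1-\rho)\gamma.\qedhere
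\end{align*}
\end{proof}

\subsection{Adaptive ETMPC algorithm}\label{sec:alg}

The algorithm of~\cite{zhong} installs a minimizer $X^*$ at each event. Algorithm~\ref{alg} solves the same problem, but stops on the segment from the previous design to $X^*$ as soon as the cost is at most $\gamma^*+\eta$. Stability will not depend on the quality of $X^*$: the solver may return any feasible design, or none.

\begin{algorithm}[ht]
\caption{Adaptive ETMPC with tolerance $\eta>0$}\label{alg}
\begin{algorithmic}[1]
\STATE Take a design $\bar X$ feasible for~\eqref{opt} at time $0$, and set $X_{-1}=\bar X$.
\FOR{$k=0,1,2,\dots$}
\STATE Set $s_k=1$ and $X_k=X_{k-1}$.
\IF{$k=0$ or \eqref{trigger} holds}
\STATE Set $\hat x_k=x_k$ and call the solver for~\eqref{opt}.
\IF{it returns a feasible $X^*$ with $\gamma^*<\gamma_{k-1}-\eta$}
\STATE Set $s_k=\eta/(\gamma_{k-1}-\gamma^*)$ and $X_k=s_kX_{k-1}+(1-s_k)X^*$, so that $\gamma_k=\gamma^*+\eta$.
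\ENDIF
\ELSE
\STATE Set $\hat x_k=\hat x_{k-1}$.
\ENDIF
\STATE Apply $u_k=F_k\hat x_k$ and compute $\beta_{k+1}$ from~\eqref{beta}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

By convexity, every $X_k$ satisfies \eqref{L1}, \eqref{L3} and~\eqref{L4}. It also satisfies~\eqref{L2} at time $k$ whenever $X_{k-1}$ does. In that case, if the solver returns a minimizer, $X_k$ solves~\eqref{opt} to within $\eta$.

\begin{theorem}\label{thm}
Let $\lambda\in\{1,1-\delta\}$, and suppose that~\eqref{opt} has a feasible design $\bar X$ at time $0$. Run Algorithm~\ref{alg} from $\bar X$ with any $\eta>0$.
\begin{enumerate}
\item[(a)] The closed loop~\eqref{model} is mean-square ISS. More precisely, there are constants $0<c<C$, depending only on $\bar X,\eta,Q,\mu,\tau$, such that all its trajectories satisfy
\begin{equation}\label{iss}
\|z_k\|^2+\beta_k\le\frac Cc\Bigl(1-\frac cC\Bigr)^k\bigl(\|z_0\|^2+\beta_0\bigr)+\frac{\varphi C}{c^2}\sup_j\|\omega_j\|^2 .
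\end{equation}
\item[(b)] If $\lambda=1-\delta$ and $\|\omega_k\|^2\le d^2/\tau$ for all $k$, then the saturated plant~\eqref{plant} also satisfies~\eqref{iss}, and $U_{X_k}(\xi_k)\le\gamma_k$ for all $k$. If moreover $\tau=1$, then $X_k$ is feasible for~\eqref{opt} at every time $k$.
\end{enumerate}
\end{theorem}

\begin{proof}
Steps 1 and 2 prove (a), and Step 3 proves (b).

\emph{Step 1 (Rescaling across updates).} The algorithm gives $\gamma_k\le\gamma_{k-1}$ and
\[
\frac1{s_k}=1+\frac{\gamma_{k-1}-\gamma_k}{\eta}\le\exp\frac{\gamma_{k-1}-\gamma_k}{\eta},
\qquad\text{so}\qquad s_0\cdots s_k\ge\kappa:=\exp(-\bar\gamma/\eta).
\]
Put $w_k=s_0\cdots s_k\,\bar\gamma/\gamma_k$ and $w_{-1}=1$. The design $X_k$ contains $X_{k-1}$ with weight $s_k$, so $\gamma_k\ge s_k\gamma_{k-1}$ and $Y_{i,k}\ge s_kY_{i,k-1}$ for $i=1,2$. The coefficients of $V_X/\gamma$ are $Y_1^{-1}$, $Y_2^{-1}$ and $\gamma^{-1}$, and inversion reverses order. Hence $s_kV_{X_k}/\gamma_k\le V_{X_{k-1}}/\gamma_{k-1}$ at every state. It follows that
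\begin{equation}\label{mono}
\kappa\le w_k\le1,\qquad w_kV_{X_k}\le w_{k-1}V_{X_{k-1}}\le V_{\bar X}.
\end{equation}

\emph{Step 2 (Mean-square ISS).} Let $q$ be the least eigenvalue of $Q$. Set
\[
c=\kappa\min\Bigl\{\frac q{\tau+1},\,1-\mu\Bigr\},\qquad C=\max\{1,\|\bar P\|,\|\bar S\|\}+c\tau,
\]
and define
\[
\mathcal L_k=w_kV_{X_k}(\xi_k)+c\sum_{j=1}^{\tau}(\tau+1-j)\|x_{k-j}\|^2.
\]
By \eqref{PQ} and~\eqref{mono}, we have $cr_k\le\mathcal L_k\le Cr_k$. By \eqref{mono} and~\eqref{step},
\[
w_{k+1}V_{X_{k+1}}(\xi_{k+1})\le w_kV_{X_k}(\xi_{k+1})\le w_kV_{X_k}(\xi_k)-c(\tau+1)\|x_k\|^2-c\beta_k+\varphi\|\omega_k\|^2.
\]
The second term of $\mathcal L_k$ changes by exactly $c(\tau+1)\|x_k\|^2-c\|z_k\|^2$ in one step. Adding the two,
\[
\mathcal L_{k+1}\le\mathcal L_k-cr_k+\varphi\|\omega_k\|^2\le(1-c/C)\mathcal L_k+\varphi\|\omega_k\|^2.
\]
Iterating and summing the geometric series gives~\eqref{iss}.

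\emph{Step 3 (Saturated plant).} We show by induction that $U_{X_{k-1}}(\xi_k)\le\gamma_{k-1}$ along~\eqref{plant}. For $k=0$ this follows from~\eqref{L2}. Suppose it holds up to time $k$. A design $X^*$ returned at a time $j\le k$ satisfies $U_{X^*}(\xi_j)\le\gamma^*$ by~\eqref{L2}, so convexity gives $U_{X_j}(\xi_j)\le\gamma_j$ for all $j\le k$. Taking $j$ to be the latest event yields $\|\hat x_k\|_{P_k}^2\le\gamma_k$. By Lemma~\ref{lem:inv}(i), the plant's step at time $k$ is a step of~\eqref{model}. Lemma~\ref{lem:inv}(ii) then gives $U_{X_k}(\xi_{k+1})\le\gamma_k$, which closes the induction. The plant thus follows~\eqref{model}, and (a) applies. The last assertion holds because $U_X=V_X$ for $\tau=1$.
\end{proof}

\begin{remark}
Steps 1 and 2 use no constraint other than~\eqref{L1}. For a fixed $\bar X$, the estimate for the model therefore holds with the same constants for all initial states and all bounded disturbances. Step 2, with $w_k=\kappa=1$ and $C$ adjusted, also covers every run of the unmodified algorithm on which the tacit assumptions of~\cite{zhong} hold, namely $V_{X_{k+1}}(\xi_{k+1})\le V_{X_k}(\xi_{k+1})$ and boundedness of $P_k$.
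\end{remark}

\begin{remark}
To cover the plant for all $\|\omega_k\|\le d$ when $\tau\ge2$, use $\lambda=1-\delta$ and write $\tau d^2$ for $d^2$ in~\eqref{L4}. If~\eqref{L2} is also relaxed to $U_X(\xi_k)\le\gamma$, the proof is unchanged, and Step 3 shows that the resulting problem is recursively feasible for every $\tau$.
\end{remark}

\begin{remark}
The constants in~\eqref{iss} deteriorate exponentially in $\bar\gamma/\eta$ and are not meant as performance estimates. Section~\ref{ex:1} rules out arbitrary exact minimizers. We do not settle whether some particular choice among exact minimizers always gives ISS.
\end{remark}

\section{Counterexamples}\label{sec:ex}

The examples below are not used in the proof. They account for each difference between Theorem~\ref{thm} and the claims of~\cite{zhong}. Throughout, $\mu=1/2$ and $\varepsilon=2$. A design specified by $(\gamma,P,S,F)$ means
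\[
W=Y_1=Y_3=\gamma P^{-1},\qquad W_\tau=Y_2=\gamma S^{-1},\qquad Y_4=Y_5=FW.
\]
Then $\Phi=P$ and $\mathcal M(X)=\{F\}$. By Lemma~\ref{lem:diss}, \eqref{L1} and~\eqref{L4} can be checked through \eqref{D1} and~\eqref{D2}. Constraint~\eqref{L3} reads $\gamma f_i^\top P^{-1}f_i\le\us^2$ for the rows $f_i^\top$ of $F$. Superscripts in parentheses denote coordinates.

\subsection{Exact minimizers can sustain an oscillation}\label{ex:1}

Take $\tau=1$, $Q=I$, $R=I$, $\varphi=4$, $d=\us=1$, $\theta=\delta=1/4$, either value of $\lambda$, and the plant
\[
x^{(1)}_{k+1}=\sigma(u^{(1)}_k),\qquad x^{(2)}_{k+1}=\sigma(u^{(2)}_k),\qquad x^{(3)}_{k+1}=\tfrac14x^{(3)}_{k-1}+\omega_k.
\]
The third coordinate will fix the optimal cost, leaving freedom in the first two.

\emph{The scalar part.} Consider \eqref{L1} and~\eqref{L4} for the third equation alone, with $Y_4=Y_5=0$. The design $(16,2,\frac12,0)$ satisfies them, because $2(y/4+\omega)^2\le y^2/4+4\omega^2$. The solutions with $\gamma\le16$ form a compact set. Indeed, a $2\times2$ principal minor of~\eqref{L4} gives $Y_1\ge4$, and \eqref{PQ} gives $\gamma,Y_2,4Y_3\ge Y_1$. Principal minors of~\eqref{L1} give
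\[
Y_1,Y_3\le2W\le4\gamma,\qquad Y_2\le2W_\tau\le64Y_1.
\]
So $\gamma$ attains a minimum $g\in[4,16]$. The scalar LMIs, apart from the trivial $R$ block, are principal submatrices of the LMIs for the full plant, formed with the $(3,3)$ entries of the matrix variables. Every feasible design for the full plant therefore has $\gamma\ge g$.

\emph{The planar part.} On the first two coordinates take
\[
\gamma=g,\qquad P=\diag(2,16),\qquad S=P/4,\qquad F=\begin{bmatrix}0&1\\0&0\end{bmatrix}.
\]
With $t=x^{(2)}+e^{(2)}$, the bound $t^2\le2(x^{(2)})^2+2(e^{(2)})^2$ gives
\[
3t^2+\|x\|^2\le\tfrac12\|x\|_P^2+\|e\|_P^2,\qquad 2t^2\le\tfrac14\|x\|_P^2+\|e\|_P^2.
\]
These imply \eqref{D1} and~\eqref{D2}, and \eqref{L3} holds since $g/16\le1$. Let $X^a$ be the direct sum of this design and a scalar minimizer. Let $X^b$ be obtained from $X^a$ by exchanging the first two state coordinates and the two inputs. Both satisfy \eqref{L1}, \eqref{L3} and~\eqref{L4} with $\gamma=g$. Each is thus a minimizer of~\eqref{opt} whenever it satisfies~\eqref{L2}.

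\emph{The orbit.} Let $a=(0,\frac14,0)$ and $b=(\frac14,0,0)$. Start from $(x_0,x_{-1},\beta_0)=(a,b,\frac12)$ with $\omega\equiv0$. Since $V_{X^a}(\xi_0)=49/32<g$, the design $X^a$ is a minimizer. Installing it gives $x_1=b$ and $\beta_1=\frac12$, with no saturation. The left side of~\eqref{trigger} at time $1$ is $2(\frac98-\frac1{32})>\frac12$, so an event occurs. The state $\xi_1=(b,a,\frac12)$ is the mirror image of $\xi_0$, so $X^b$ is now a minimizer, and installing it returns the state to $\xi_0$.

Along this run, \eqref{opt} is feasible at every time and an exact minimizer is always installed. Yet $\|z_k\|^2=1/8$ for all $k$, in both \eqref{plant} and~\eqref{model}. This contradicts Definition~\ref{def:iss}. Each update after the first raises $V$ from $7/8$ to $49/32$ while $\gamma$ stays fixed.

\subsection{The printed invariance LMI does not protect the plant}\label{ex:2}

In this example and the next, let $\us=0.1$, $\theta=0.005$, $Q=0.01I$, $R=0.1$, $\varphi=\delta/d^2$ and $\xi_0=0$.

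Take $\lambda=1$, $\tau=1$, $\delta=0.4$, $d=0.2$, and the plant $x_{k+1}=x_k+\sigma(u_k)+\omega_k$. For the design $(1,1,0.005,-0.1)$, the Cauchy--Schwarz inequality gives
\[
(x^+)^2=(0.9x-0.1e+\omega)^2\le0.975(x^2+e^2)+10\omega^2,
\]
and the $R$ term in~\eqref{D1} is at most $0.002(x^2+e^2)$. Comparing coefficients proves \eqref{D1} and~\eqref{D2}. Constraints \eqref{L2} and~\eqref{L3} are immediate, so \eqref{opt} is feasible at time $0$. However, $\omega\equiv0.2$ forces $x_{k+1}\ge x_k+0.1$ for every input. Thus Theorem~\ref{thm}(b) fails for $\lambda=1$ under every controller.

\subsection{Restoring the factor is not enough for long delays}\label{ex:3}

Take $\tau=100$, $\delta=d=0.01$ and $\lambda=1-\delta$. The state is $x_k=(p_k,q_k)$, and the two vertices are
\begin{align*}
v=1:&\quad p_{k+1}=0.98p_{k-\tau}+\omega_k, & q_{k+1}&=0,\\
v=2:&\quad p_{k+1}=\omega_k, & q_{k+1}&=1.02q_k+\tfrac13p_{k-\tau}+\sigma(u_k).
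\end{align*}
Use the design $\gamma=1$, $P=I$, $S=\diag(0.985,0.005)$, $F=[\,0\;\;{-0.1}\,]$. Since $0.98^2/0.975+0.01<1$ and $0.92^2+0.1^2+\frac19<0.975$, the Cauchy--Schwarz inequality gives, at both vertices,
\[
\|x^+\|^2\le0.975\bigl((x^{(2)})^2+(e^{(2)})^2+(y^{(1)})^2\bigr)+100\omega^2.
\]
The $R$ term is at most $0.002\bigl((x^{(2)})^2+(e^{(2)})^2\bigr)$, and $0.975<0.99\cdot0.985$. Comparing coefficients again proves \eqref{D1} and~\eqref{D2}, and \eqref{opt} is feasible at time $0$.

Now let $\omega\equiv d$ and let the input be arbitrary. At vertex~1 we have $q_k=0$ and $p_k\to0.5$. Choose $K$ with $p_{K-100},\dots,p_K\ge0.45$, and use vertex~2 from time $K$ on. For $K\le k\le K+100$ we get $q_{k+1}\ge q_k+0.05$, so $q_{K+101}\ge5.05$. Since $p$ stays nonnegative, $q_{k+1}-5\ge1.02(q_k-5)$ thereafter, and $q_k\to\infty$. Hence the bound $d^2/\tau$ in Theorem~\ref{thm}(b) cannot in general be replaced by $d^2$, whatever controller is used.

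\begin{thebibliography}{99}

\bibitem{kothare}
M.~V. Kothare, V.~Balakrishnan, M.~Morari, Robust constrained model predictive control using linear matrix inequalities, Automatica 32 (1996) 1361--1379.

\bibitem{girard}
A.~Girard, Dynamic triggering mechanisms for event-triggered control, IEEE Transactions on Automatic Control 60 (2015) 1992--1997.

\bibitem{hu16}
S.~Hu, D.~Yue, X.~Yin, X.~Xie, Y.~Ma, Adaptive event-triggered control for nonlinear discrete-time systems, International Journal of Robust and Nonlinear Control 26 (2016) 4104--4125.

\bibitem{shi}
T.~Shi, P.~Shi, Z.-G. Wu, Dynamic event-triggered asynchronous MPC of Markovian jump systems with disturbances, IEEE Transactions on Cybernetics 52 (2022) 11639--11648.

\bibitem{zhong}
A.~Zhong, W.~Lu, L.~Zhang, Z.~Bao, Adaptive event-triggered MPC for linear parameter-varying systems with state delays, actuator saturation and disturbances, arXiv:2509.07384 (September 2025).

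\bibitem{scokaert}
P.~O.~M. Scokaert, D.~Q. Mayne, J.~B. Rawlings, Suboptimal model predictive control (feasibility implies stability), IEEE Transactions on Automatic Control 44 (1999) 648--654.

\bibitem{xie}
Y.~Xie, J.~Berberich, F.~Allg\"ower, Data-driven min-max MPC for linear systems: Robustness and adaptation, arXiv:2404.19096 (2024).

\bibitem{wan}
Z.~Wan, M.~V. Kothare, An efficient off-line formulation of robust model predictive control using linear matrix inequalities, Automatica 39 (2003) 837--846.

\bibitem{combettes}
P.~L. Combettes, B.~C. V\~u, Variable metric quasi-Fej\'er monotonicity, Nonlinear Analysis 78 (2013) 17--31.

\bibitem{oliveira}
M.~C. de~Oliveira, J.~Bernussou, J.~C. Geromel, A new discrete-time robust stability condition, Systems \& Control Letters 37 (1999) 261--265.

\bibitem{fridman}
E.~Fridman, Introduction to Time-Delay Systems: Analysis and Control, Birkh\"auser, 2014.

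\bibitem{hulin}
T.~Hu, Z.~Lin, B.~M. Chen, Analysis and design for discrete-time linear systems subject to actuator saturation, Systems \& Control Letters 45 (2002) 97--112.

\end{thebibliography}

\end{document}
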